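# Proximal Averaging and the Optimal Accuracy of Sample and Aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample and aggregate framework releases a black-box statistic $f(x)\in\mathbb R^d$ by evaluating $f$ on $m$ small samples of the database and privately combining the answers. Suppose that most answers lie within distance $r$ of $f(x)$. For the $\ell_1$ metric, in which Nissim, Raskhodnikova and Smith stated their main theorem, we show that the best error achievable with $(\epsilon,\delta)$-differential privacy is
$$\Theta\Big(r+r\cdot\frac{d\ln(1/\delta)}{\epsilon^2m^2}\Big),$$
apart from an exponentially small additive term. No logarithmic factors are hidden, and $m$ may be far below $\sqrt d$. Earlier bounds in that range decrease like $1/m$.

The same upper bound holds in every norm, with an additional $O(r\log\log d)$. Our mechanism repeatedly averages proximal points of the answers and adds Gaussian noise.

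**Keywords:** differential privacy, sample and aggregate, proximal maps, convex geometry, fingerprinting codes.

## 1 Introduction

An agency that holds sensitive data may be asked to run a program that it cannot analyze. It then has no sensitivity bound to which it could calibrate noise. Nissim, Raskhodnikova and Smith [16] proposed a general remedy: run the program on $m$ small samples, and release a private summary of the answers.

The number $m$ governs the cost of this method. Each run sees only a $1/m$ fraction of the data, so the analyst wants $m$ small. A summary of few answers, however, needs much noise. We determine how much.

**Proximal Averaging.** The mean of the answers is too sensitive to give the best error. We use its noisy value only as a reference point, toward which every answer is moved by a proximal map. The moved points are closer together in Euclidean distance, so their mean can be released with less noise. The new release becomes the next reference point.

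**Matching Bounds.** A schedule of such rounds attains the optimal error in $\ell_1$. For a general norm we choose coordinates in which all but a constant number of rounds are cheap, in both privacy and noise.

### 1.1 Privacy and Accuracy Definitions

Two databases in $D^n$ are *neighbors* if they differ in one entry. Random variables $Y,Y'$ are *$(\epsilon,\delta)$-close* if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for every measurable $S$, and likewise with $Y,Y'$ exchanged. A mechanism is *$(\epsilon,\delta)$-differentially private* if its outputs on neighbors are $(\epsilon,\delta)$-close.

The function $f:D^*\to\mathbb R^d$ takes values in a public set of diameter $\Lambda$ in a norm $\|\cdot\|$. We fix a point $o$ of that set. The accuracy hypothesis is that of [16].

**Definition 1.1.** The function $f$ is *$(r,m)$-accurate on $x\in D^n$* if $\Pr[\|f(x|_U)-f(x)\|\le r]\ge 3/4$, where $U\subseteq[n]$ is a uniformly random set of size $\lfloor n/m\rfloor$.

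**Notation.** Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and
$$F=\frac{d\ln(1/\delta)}{\epsilon^2m^2}.$$
We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The unit ball of $\|\cdot\|$ is $K$, its polar is $K^\circ$, and $\operatorname{dist}$ is measured in $\|\cdot\|$. All implied constants are absolute. Algorithms use exact real arithmetic.

### 1.2 Earlier Aggregators

The main theorem of [16, Theorem 4.2] gives pure privacy ($\delta=0$) and requires $m>4d^2/\epsilon^2$. Summed over coordinates, its $\ell_1$ error is $O(dr/\epsilon)+(d\Lambda/\epsilon)e^{-\Omega(\epsilon\sqrt m/d)}$. Later versions use disjoint samples; see Smith [20].

The Euclidean case is understood up to logarithms. Work on private clustering [17, 10] gives error $O(r)$ from $\tilde O(\sqrt d/\epsilon)$ samples. Filtering outliers and averaging [24, 2] gives $\tilde O(r+r\sqrt d/(\epsilon m))$, and Peter, Tsfadia and Ullman [18] proved a corresponding lower bound.

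For a general norm, the best bound we know of in the literature is $O(r+rd/(\epsilon m))$. It follows by combining filtering with the noise of Hardt and Talwar [12]. In $\ell_1$, private medians of the coordinates give error $O(r)$ once $m$ exceeds $\sqrt d/\epsilon$ by logarithmic factors, but they do not apply to smaller $m$.

Recent black-box evaluators [13, 21, 1] run $f$ on larger subsets. They use more evaluations or assume accuracy on all or nearly all of those subsets, so their guarantees are incomparable with ours.

### 1.3 The Optimal Error

Our main theorem (Theorem 4.1) needs only $m=\Omega(\epsilon^{-1}\ln(\ln(4d)/\delta))$. Up to an additive $\Lambda e^{-\Omega(\epsilon m)}$, the ratio of the error to $r$ is as follows.

| | Earlier, for general $m$ | This paper |
|---|---|---|
| $\ell_1$ | $O(1+d/(\epsilon m))$ | $\Theta(1+F)$ |
| Every norm | $O(1+d/(\epsilon m))$ | $O(\log\log d+F)$ |

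The term $F$ is smaller than $d/(\epsilon m)$ by the factor $\epsilon m/\ln(1/\delta)$. For example, with $m=d^{0.4}$ and ignoring the privacy parameters, the ratio drops from $d^{0.6}$ to $d^{0.2}$.

The lower bound (Theorem 5.1) holds for all private mechanisms when $\delta\le m^{-2}$ and $n\ge3m$. Thus $\ell_1$ is the hardest norm, up to a constant, whenever $F\ge\log\log d$. We do not know whether the $\log\log d$ term can be removed for every norm. Section 6 gives a weaker bound, with the same $1/m^2$ decay, for all metrics with convex balls.

Several ingredients are borrowed. Averages of proximal maps are studied in [3], and iterated clipping around a private estimate appears in [5]. Removing Gaussian noise by convex optimization is the idea of [15], and Lemma 2.3 is the basic inequality of Lasso analysis [4]. Rounds of correction remove a logarithm from $\ell_\infty$ error in [11]. Our radius selection and filter adapt [17] and [24]. The lower bound follows from [18] up to logarithms. We make it tight by combining their padding with Tardos's code [23, 8] and the row repetition of [22].

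## 2 Proximal Averaging

We first aggregate a finitely supported distribution $P$ whose support has known diameter at most $R$. Section 4 produces such a distribution from the answers. Write $\bar z$ for the mean of $P$, and set
$$\theta=\frac{51}{m},\qquad \rho=\frac{\epsilon^2}{25\ln(2/\delta)},\qquad \phi=\max\Big\{\frac{d\theta^2}{\rho},\frac1d\Big\},\qquad \lambda=\frac{\phi R}{d}.$$
Note that $\phi=O(F+1/d)$ and $\lambda\ge\theta^2R/\rho$.

**Definition 2.1 (Stable Aggregator).** Distributions $P,P'$ are *$R$-adjacent* if their total variation distance is at most $\theta$ and the union of their supports has diameter at most $R$. An aggregator is *stable* if its outputs on $R$-adjacent distributions are $(\epsilon/2,\delta/2)$-close.

### 2.1 Two Properties of Proximal Points

For a reference point $y$, an answer $z$ and a step size $\tau>0$, let
$$p_\tau(y,z)=\arg\min_p\Big\{\|p-z\|+\frac{|p-y|^2}{2\tau}\Big\}.$$
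At the minimizer $p$, the vector $(y-p)/\tau$ is a subgradient of $\|\cdot-z\|$. Hence
$$\|q-z\|\ge\|p-z\|+\tfrac1\tau\langle y-p,q-p\rangle\qquad\text{for all }q.\tag{1}$$

**Example 1.** In $\ell_1$, the map clips each coordinate $z_j$ to $[y_j-\tau,y_j+\tau]$. The mean of the clipped answers has Euclidean sensitivity about $\sqrt{\tau R}/m$, and so needs about that much noise per coordinate. The next window must be wide enough to contain this noise. This suggests that $\tau$ can shrink to about $R/m^2$, for a total error of about $dR/m^2$. ♦

The sensitivity bound in this example holds in every norm.

**Lemma 2.2.** $|p_\tau(y,z)-p_\tau(y,z')|^2\le2\tau\|z-z'\|$.

*Proof.* Call the two points $p,p'$. Apply (1) to $(z,p)$ with $q=p'$, and to $(z',p')$ with $q=p$. Adding gives
$$\tfrac1\tau|p-p'|^2\le(\|p'-z\|-\|p'-z'\|)+(\|p-z'\|-\|p-z\|)\le2\|z-z'\|.\qquad\square$$

Noise in the reference point does little harm if it is small in the *dual* norm.

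**Lemma 2.3.** If $y=\mu+\zeta$ and $0<\eta<1$, then
$$\|p_\tau(y,z)-z\|\le\frac{1+\eta}{1-\eta}\big(\|\mu-z\|+\operatorname{dist}(\zeta,\eta\tau K^\circ)\big).$$

*Proof.* Write $\zeta=u+v$ with $u\in\eta\tau K^\circ$ and $\|v\|$ minimal. Take $q=\mu+v$ in (1). Since $y-p=(q-p)+u$,
$$\|q-z\|\ge\|p-z\|-\eta\|q-p\|\ge(1-\eta)\|p-z\|-\eta\|q-z\|.$$
Rearrange, and use $\|q-z\|\le\|\mu-z\|+\|v\|$. □

### 2.2 Calibrating Noise to the Step Sizes

A *schedule* is a list of step sizes $\tau_t>0$ and budget shares $\beta_t>0$, for $t=0,\dots,T$. It is *admissible* if $\sum_t\beta_t\le1$ and $|v|^2\le2\tau_0R$ whenever $\|v\|\le R$.

**Algorithm 1.** For $t=0,\dots,T$:

1. If $t=0$, let $\mu_0=\bar z$. Otherwise let $\mu_t=\mathbb E_{z\sim P}\,p_{\tau_t}(y_{t-1},z)$.
2. Let $y_t=\mu_t+\zeta_t$, where $\zeta_t\sim N(0,(\lambda\tau_t/\beta_t)I)$ is fresh noise.

Output $y_T$.

**Lemma 2.4.** With an admissible schedule, Algorithm 1 is stable.

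*Proof.* Couple $R$-adjacent distributions so that they disagree with probability at most $\theta$. Fix $y_0,\dots,y_{t-1}$. The two values of $\mu_t$ differ by at most $\theta\sqrt{2\tau_tR}$ in Euclidean norm, by admissibility for $t=0$ and by Lemma 2.2 otherwise. Moreover,
$$\sum_t\frac{2\theta^2\tau_tR}{2\lambda\tau_t/\beta_t}\le\rho.$$
Apply Fact A.1, noting that $\rho+2\sqrt{\rho\ln(2/\delta)}\le\epsilon/2$. □

## 3 Choosing the Schedule

Each round may move $\mu_t$ away from $\bar z$. We now choose schedules that control the total movement.

### 3.1 A Schedule for $\ell_1$

**Proposition 3.1.** In $\ell_1$, some admissible schedule with $O(\log 2d)$ rounds gives $\mathbb E\|y_T-\bar z\|_1=O((1+F)R)$.

The reason is that clipping bias does not accumulate. Once an estimate is far from the data, most points pull it back.

**Claim 3.2.** Let $z$ be a real random variable with $\mathbb E|z|=b$. Suppose $|y-\mu|\le\tau/2$, and let $p$ be $z$ clipped to $[y-\tau,y+\tau]$. Then $|\mathbb Ep|\le\max\{|\mu|,5b\}$.

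*Proof.* By symmetry it suffices to bound $\mathbb Ep$ from above. Let $a=y-\tau$, so $a\le\mu-\tau/2$. If $a\le4b$, then $p\le\max\{a,z\}\le4b+|z|$, and $\mathbb Ep\le5b$. Otherwise Markov's inequality gives $\Pr[z>a]\le1/4$, and $\mathbb Ep\le a+2\tau/4\le\mu$. □

*Proof of Proposition 3.1.* Let $T=\lceil\log_8d^2\rceil$. Writing $j=T-t$, set $\tau_t=8^j\lambda$ and $\beta_t=2^{-j-1}$. Since $\lambda\ge R/d^2$, we have $\tau_0\ge R$, and the schedule is admissible. Each coordinate of $\zeta_t$ has standard deviation $\sqrt2\,4^j\lambda$.

Fix a coordinate and drop it from the notation. Translate so that $\bar z=0$, and let $b=\mathbb E_P|z|$. Write $\zeta_{t-1}=u_t+v_t$, where $|u_t|\le\tau_t/2$ and $|v_t|=(|\zeta_{t-1}|-\tau_t/2)_+$. Claim 3.2, applied with $\mu=\mu_{t-1}+v_t$, gives
$$|\mu_t|\le\max\{|\mu_{t-1}|+|v_t|,\,5b\}.$$
Therefore $|\mu_T|\le5b+\sum_t|v_t|$. Since $(|x|-a)_+\le x^4/a^3$,
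$$\mathbb E|v_t|=O\big((4^j\lambda)^4/(8^j\lambda)^3\big)=O(2^{-j}\lambda).$$
Including the last noise, $\mathbb E|y_T|\le5b+O(\lambda)$. Summing over coordinates gives $5\,\mathbb E_P\|z-\bar z\|_1+O(d\lambda)\le5R+O(\phi R)$. □

### 3.2 A Schedule for an Arbitrary Norm

**Proposition 3.3.** For every norm, there are linear coordinates and an admissible schedule with $T=O(\ln\ln(16d))$ for which $\mathbb E\|y_T-\bar z\|=O((T+F)R)$. If $F\le d^{-\gamma}$ with $0<\gamma\le1$, then $T=O(1+\log(1/\gamma))$.

Let $N(A,tB)$ be the number of translates of $tB$ needed to cover $A$. By Pisier's theorem (Fact A.2), we may choose coordinates in which
$$\ln N(K,tB)\le C_0d/t\quad\text{and}\quad\ln N(K^\circ,tB)\le C_0d/t\qquad(t>0),\tag{2}$$
for an absolute constant $C_0\ge1$. The theorem covers $t\ge1$. The range $t<1$ follows, with a larger constant, from $N(B,tB)\le(1+2/t)^d$.

Put $D_0=2C_0d$. At $t=D_0$ both covering numbers equal 1, so symmetry gives $K,K^\circ\subseteq D_0B$. Thus
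$$|v|/D_0\le\|v\|\le D_0|v|.\tag{3}$$
In these coordinates we can bound the last term of Lemma 2.3.

**Lemma 3.4.** Assume (2), and let $g\sim N(0,I/d)$. For all $s,a>0$,
$$\mathbb E\operatorname{dist}(sg,aK^\circ)=O\big(\min\{s^4/a^3,\ s^{4/3}/a^{1/3}\}\big).$$

The bound is of order $s^2/a$ when $s\approx a$, and is polynomially smaller than $s^2/a$ on either side. This makes the costs of the rounds summable. The proof is in Section 3.2.1.

*Proof of Proposition 3.3.* Let $L=\phi R$, $b=\max\{2,1/\phi\}$ and $b_j=b^{(4/3)^j}$. Let $J\ge0$ be least such that $b_J\ge D_0^4$. Use the step sizes $\tau=Lx$, where $x$ runs through
$$b_J,\ \dots,\ b_1,\ b_0,\ b_0^{-1},\ b_1^{-1},\ \dots,\ b_J^{-1}.$$
The two rounds with $x=b_j^{\pm1}$ each receive the share $2^{-j-2}$. The shares sum to less than 1. Also $\tau_0\ge RD_0^4/d\ge RD_0^2$, so the schedule is admissible by (3).

We have $T=2J+1=O(1+\log^+(\ln(2d)/\ln b))$. This gives both bounds on $T$, because $F\le d^{-\gamma}$ implies $\ln b=\Omega(\gamma\ln(2d))$.

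Let $\Delta_t=\operatorname{dist}(\zeta_{t-1},\beta_t\tau_tK^\circ)$. Convexity and Lemma 2.3, with $\eta=\beta_t$, give
$$\|\mu_t-\bar z\|\le\mathbb E_P\|p_{\tau_t}(y_{t-1},z)-z\|\le\frac{1+\beta_t}{1-\beta_t}\big(\|\mu_{t-1}-\bar z\|+R+\Delta_t\big).$$
Since $\beta_t\le1/4$, the leading factor is at most $e^{3\beta_t}$. Therefore
$$\|\mu_T-\bar z\|\le e^3\Big(TR+\sum_{t=1}^T\Delta_t\Big).\tag{4}$$

Suppose rounds $t-1$ and $t$ have parameters $(x,\beta)$ and $(x',\beta')$. Then $\zeta_{t-1}$ is distributed as $sg$ with $s=L\sqrt{x/\beta}$. Apply Lemma 3.4 with $a=L\beta'x'$.

*Case 1: $x=b_j$ with $j\ge1$.* Here $x'=x^{3/4}$, and the first bound gives $\mathbb E\Delta_t=O(L\,32^jb_j^{-1/4})$.

*Case 2: $x=b$ and $x'=1/b$.* The second bound gives $\mathbb E\Delta_t=O(Lb^{2/3}b^{1/3})=O(Lb)$.

*Case 3: $x=1/b_j$.* Here $x'=x^{4/3}$, and the second bound gives $\mathbb E\Delta_t=O(L\,2^jb_j^{-2/9})$.

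Because $b_j\ge2^{(4/3)^j}$, Cases 1 and 3 sum to $O(L)$. Hence $\sum_t\mathbb E\Delta_t=O(Lb)=O((1+\phi)R)$. Finally, (3) and the choice of $J$ give
$$\mathbb E\|\zeta_T\|\le D_0L\sqrt{2^{J+2}/b_J}\le L\,2^{J/2+1}b_J^{-1/4}=O(L).$$
Together with (4), this proves the proposition. □

#### 3.2.1 Analyzing the Noise: Proof of Lemma 3.4

By scaling, assume $s=1$. For $t>0$ define the norm
$$w_t(g)=\max\{\langle\xi,g\rangle:\xi\in K^\circ\cap tK\}.$$
If $A$ is $K\cap uB$ or $K^\circ\cap uB$, then Dudley's bound (Fact A.3) and (2) give
$$\mathbb E\max_{\xi\in A}\langle\xi,g\rangle=O\Big(d^{-1/2}\int_0^u\sqrt{d/v}\;dv\Big)=O(\sqrt u).$$
Every $\xi\in K^\circ\cap tK$ satisfies $\langle\xi,\xi\rangle\le t$. This set therefore lies in both $K^\circ\cap\sqrt tB$ and $t(K\cap t^{-1/2}B)$. It follows that $\mathbb Ew_t=O(\min\{t^{1/4},t^{3/4}\})$. By Fact A.3, $\mathbb Ew_t^8=O(\min\{t^2,t^6\})$.

Next, the minimax theorem gives
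$$\operatorname{dist}(g,aK^\circ)=\min_{v\in aK^\circ}\max_{\xi\in K^\circ}\langle\xi,g-v\rangle=\max_{\xi\in K^\circ}\big(\langle\xi,g\rangle-a\|\xi\|\big).$$
Suppose $w_t(g)\le at$. A vector $\xi\in K^\circ$ with $\|\xi\|\le t$ contributes at most $at$ to this maximum. One with $\|\xi\|>t$ contributes at most 0, because $t\xi/\|\xi\|\in K^\circ\cap tK$. So the distance is at most $at$.

Taking $t=u/a$ and applying Markov's inequality,
$$\Pr[\operatorname{dist}(g,aK^\circ)>u]\le u^{-8}\,\mathbb Ew_{u/a}^8=O\big(\min\{(a^{1/3}u)^{-6},(a^3u)^{-2}\}\big).$$
Integrating each of the two bounds, capped at 1, gives $O(a^{-1/3})$ and $O(a^{-3})$. □

## 4 The Sample-Aggregate Mechanism

**Theorem 4.1 (Main).** *There is an absolute constant $C$ with the following property. Let $\frac C\epsilon\ln\frac{\ln(4d)}{\delta}\le m\le n$. For every norm on $\mathbb R^d$ there is an $(\epsilon,\delta)$-differentially private mechanism $\mathcal A$ that evaluates $f$ on $m$ samples, such that whenever $f$ is $(r,m)$-accurate on $x$,*
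$$\mathbb E\|\mathcal A(x)-f(x)\|=O\Big(\kappa+\frac{d\ln(1/\delta)}{\epsilon^2m^2}\Big)\,r+\Lambda e^{-\Omega(\epsilon m)}.$$
*Here $\kappa=1$ for $\ell_1$, and $\kappa=\ln\ln(16d)$ for an arbitrary norm. If $F\le d^{-\gamma}$ with $0<\gamma\le1$, one may take $\kappa=1+\ln(1/\gamma)$ in every norm. The mechanism is not given $r$.*

In $\ell_1$ the mechanism runs in polynomial time. In a general norm it solves $O(m\kappa)$ convex programs in $d$ variables. It also uses the coordinates of (2), which depend only on the norm. We make no claim about the time needed to find them.

### 4.1 From Answers to a Concentrated Distribution

Given answers $z_1,\dots,z_m$ and a radius $s$, define
$$N_i(s)=\#\{j:\|z_i-z_j\|\le s\},\qquad w_i(s)=\min\{1,(15N_i(s)/m-9)_+\},$$
and let $W(s)=\sum_iw_i(s)$. An answer has positive weight exactly when $N_i(s)>3m/5$, and has weight 1 when $N_i(s)\ge2m/3$.

Let $H=\lceil\epsilon m+\log_2d\rceil$ and $s_k=2^{k-H}\Lambda$ for $0\le k\le H$. With the convention $W(s_{-1})=0$, give $k$ the score
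$$q_k=\min\{W(s_k)-m/3,\ \ 2m/3-W(s_{k-1})\}.$$
The mechanism proceeds as follows.

1. Choose uniformly random disjoint sets $U_1,\dots,U_m$ of size $\lfloor n/m\rfloor$. Let $z_i=f(x|_{U_i})$.
2. Choose $k$ with probability proportional to $\exp(\epsilon q_k/64)$. If $W(s_k)=0$, output $o$ and stop.
3. Let $P$ put mass $w_i(s_k)/W(s_k)$ on $z_i$. Run Algorithm 1 with $R=2s_k$ and the schedule of Proposition 3.1 or 3.3, obtaining $y$.
4. Output $y$ if $\|y-o\|\le2\Lambda$, and $o$ otherwise.

Call $k$ *good* for $z$ if $q_k>0$.

**Lemma 4.2.** The choice of $k$ is $(\epsilon/2,0)$-differentially private. It is good except with probability at most $e^{-\epsilon m/768}\le\delta/2$.

*Proof.* Changing one answer changes its own weight by at most 1 and every other weight by at most $15/m$. The scores therefore have sensitivity at most 16, and privacy is that of the exponential mechanism [14].

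Since $W(s_H)=m$, there is a least $k$ with $W(s_k)\ge m/2$. Its score is at least $m/6$. So the probability of a nonpositive score is at most $(H+1)e^{-\epsilon m/384}$. Both stated inequalities now follow from the hypothesis on $m$, for $C$ large enough. □

**Lemma 4.3.** Suppose $z,z'$ differ in one answer and $k$ is good for $z$. Then the corresponding distributions $P,P'$ are defined and are $2s_k$-adjacent.

*Proof.* The total weights satisfy $W>m/3$ and $W'\ge W-16>0$. The unnormalized measures differ by at most $2+15=17$ in $\ell_1$. After normalization their $\ell_1$ distance is at most $34/W$, so their total variation distance is at most $17/W<\theta$.

Every point in either support is within $s_k$ of more than $3m/5-1$ of the $m-1$ unchanged answers. This is a majority of them. Any two such points are thus within $s_k$ of a common answer. □

### 4.2 Using a Stable Aggregator: Proof of Theorem 4.1

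For privacy, fix $U_1,\dots,U_m$. Neighboring databases $x,x'$ give answer lists $z,z'$ that differ in at most one entry. Let $\mathcal A_k$ denote the output given $k$. Lemmas 2.4, 4.2 and 4.3 give
$$\Pr[\mathcal A(x)\in S]\le\frac\delta2+\sum_{k\text{ good for }z}\Pr_z[k]\Big(e^{\epsilon/2}\Pr[\mathcal A_k(z')\in S]+\frac\delta2\Big)\le e^\epsilon\Pr[\mathcal A(x')\in S]+\delta.$$

For accuracy, note that Step 4 never increases the distance to $f(x)$, and leaves it at most $3\Lambda$. By Fact A.4, at least $2m/3$ answers lie within $r$ of $f(x)$, except with probability $2e^{-m/1152}$. This exception and the event that $k$ is not good contribute $\Lambda e^{-\Omega(\epsilon m)}$ to the expected error.

Assume that neither occurs. Then $W(s)\ge2m/3$ for all $s\ge2r$. Since $q_k>0$, either $k=0$ or $s_{k-1}<2r$. Hence $s_k\le\max\{4r,s_0\}$.

Each point in the support of $P$ is within $s_k$ of more than $3m/5$ answers, and one of those is within $r$ of $f(x)$. The support, and therefore $\bar z$, lies within $s_k+r$ of $f(x)$. Proposition 3.1 or 3.3 now bounds the conditional expected error by $O(\kappa+F)(r+s_0)$. Finally, $\kappa+F=O(d)$ for the schedule used, and $s_0\le\Lambda2^{-\epsilon m}/d$. □

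**Remark 1 (Pure privacy).** Theorem 4.1 also strengthens the original theorem of [16] under its own privacy notion. Suppose $\epsilon m\ge C'(d+\ln(1/\epsilon))$ for a large constant $C'$. Apply the theorem in $\ell_1$ with $\delta=e^{-\epsilon m/(2C)}$, so that $F\le1$.

We remove $\delta$ by a standard conversion. Let $M=\lfloor(\epsilon/\delta)^{1/(d+1)}\rfloor$. Clip the output to $o+[-\Lambda,\Lambda]^d$, and round it to the centers of a grid of $M^d$ equal cells. With probability $1/M$, replace it by a uniformly random center. Each center gains mass $M^{-d-1}\ge\delta/(e^\epsilon-1)$, so the result is $(\epsilon,0)$-differentially private. Its expected $\ell_1$ error is $O(r)+d\Lambda e^{-\Omega(\epsilon m/d)}$. Coordinatewise medians already give comparable bounds for such large $m$.

## 5 A Matching Lower Bound

The next theorem applies even to mechanisms that know $f$ and read the entire database.

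**Theorem 5.1.** *Let $\delta\le m^{-2}$, $m\ge C\ln(1/\delta)/\epsilon$ and $n\ge3m$, where $C$ is a large constant. There is a function $f$ with values in $\{0,1\}^d$, so that $\Lambda=d$, for which the following holds. If an $(\epsilon,\delta)$-differentially private mechanism satisfies*
$$\mathbb E\|\mathcal A(x)-f(x)\|_1\le\Gamma r+\Lambda/100$$
*whenever $f$ is $(r,m)$-accurate on $x$, then $\Gamma=\Omega(1+F)$.*

The hard database has a few random columns hidden among constant ones, which makes $r$ small. An accurate mechanism must copy most constant columns. This forces it to correlate with the rows on the random columns.

*Proof.* Let $D=\{0,1\}^d\cup\{\bot\}$. Let $f$ return the first entry other than $\bot$, or $\mathbf 0$ if there is none. By clipping, assume the output $y$ lies in $[0,1]^d$.

Every database is $(d,m)$-accurate. Compare the average coordinate of $y$ on the neighbors $(\mathbf0,\bot,\dots,\bot)$ and $(\mathbf1,\bot,\dots,\bot)$. Privacy gives $1-\delta\le(1+e)(\Gamma+0.01)$, so $\Gamma\ge1/10$. It remains to prove $\Gamma=\Omega(F)$.

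**The database.** Set
$$Q=\ln(1/\delta),\qquad k=\lceil Q/(8\epsilon)\rceil,\qquad N=\lceil2m/k\rceil,\qquad\omega=\frac1{100\Gamma}\le\frac1{10}.$$
Then $2m\le Nk\le3m$. Define $\vartheta_0\in(0,\pi/4)$ by $\sin^2\vartheta_0=p_0:=1/(10N)$.

Independently, make each column $j$ *active* with probability $\omega$. For an active column, let $p_j=\sin^2\vartheta_j$ with $\vartheta_j$ uniform in $[\vartheta_0,\pi/2-\vartheta_0]$. Otherwise let $p_j$ be uniform in $\{0,1\}$. Draw rows $v_1,\dots,v_N$ with independent entries $v_{ij}\sim\mathrm{Bernoulli}(p_j)$. The database contains $k$ copies of each row and is padded with $\bot$.

Let $a$ be the number of active columns. Any two rows are within distance $a$. A sample misses all rows with probability at most $(1-2m/n)^{\lfloor n/m\rfloor}\le e^{-3/2}<1/4$. So $f$ is $(a,m)$-accurate, and the overall expected error is at most $\Gamma\omega d+d/100=d/50$.

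Put $u_{ij}=(v_{ij}-p_j)/\sqrt{p_j(1-p_j)}$ for active $j$, and $u_{ij}=0$ otherwise. Let $S_i=\sum_jy_ju_{ij}$.

**Accuracy makes the scores large.** For $b\in\{0,1\}^N$, let $h_j(b)$ be the expectation of $y_j$ given that column $j$ equals $b$. The columns are independent, so also conditioning on $p_j$ does not change this value. The error on inactive columns alone gives
$$\frac{1-\omega}2\sum_j\big(1-h_j(\mathbf1)+h_j(\mathbf0)\big)\le\frac d{50}.$$
Thus $\sum_j(h_j(\mathbf1)-h_j(\mathbf0))\ge0.95d$.

Let $g_j(p)=\mathbb E\,h_j(b)$ for $b\sim\mathrm{Bernoulli}(p)^N$. Since $Np_0=0.1$, we have $g_j(p_0)\le h_j(\mathbf0)+0.1$ and $g_j(1-p_0)\ge h_j(\mathbf1)-0.1$. Differentiating the Bernoulli probabilities shows that, for an active column,
$$\mathbb E\Big[y_j\sum_iu_{ij}\ \Big|\ \vartheta_j=\vartheta\Big]=\sqrt{p_j(1-p_j)}\,g_j'(p_j)=\frac12\frac{d}{d\vartheta}g_j(\sin^2\vartheta).$$
Integrating and summing over $j$,
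$$\sum_i\mathbb ES_i=\frac{\omega\sum_j\big(g_j(1-p_0)-g_j(p_0)\big)}{\pi-4\vartheta_0}\ge\frac{0.75\,\omega d}{\pi}\ge\frac{\omega d}5.\tag{5}$$

**Privacy makes the scores small.** Condition on all $p_j$. The active $u_{ij}$ have mean 0, variance 1 and magnitude at most $V=\sqrt{10N}$. Let $y'$ be the output when all $k$ copies of $v_i$ are replaced by copies of a fresh row. Then $y'$ is independent of $v_i$. By Fact A.5, the sum $\sum_jy'_ju_{ij}$ exceeds $t=\sqrt{2aQ}+VQ$ with probability at most $\delta$.

Applying the privacy inequality $k$ times gives
$$\Pr[S_i>t]\le(k+1)e^{k\epsilon}\delta\le2ek\,\delta^{7/8}.$$
Also $S_i\le aV$ always. Averaging over the $p_j$, and using $\mathbb Ea=\omega d$,
$$\sum_i\mathbb ES_i\le N\sqrt{2\omega dQ}+NVQ+\omega d\cdot2eNkV\delta^{7/8}.$$
We have $2eNkV\delta^{7/8}=O(m^{3/2}m^{-7/4})$, which is at most $1/10$ for large $C$. Comparison with (5) gives $\omega d=O(N^2Q)$. Since $N\le24\epsilon m/Q$, it follows that $\omega=O(1/F)$, that is, $\Gamma=\Omega(F)$. □

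## 6 Extending the Framework Beyond Norms

If we allow a loss that depends on the precision, the $1/m^2$ decay needs only convexity of balls. Examples include the Hellinger and $p$-Wasserstein distances between distributions on $d$ fixed points. The distance between unordered tuples of cluster centers used in [16] is not covered.

**Theorem 6.1.** *Let $\mathcal M\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most 1. Let $d_{\mathcal M}$ be a metric on it, of diameter $\Lambda$, whose closed balls are compact and convex in $\mathbb R^d$. Suppose that $|u-v|\le2^{-T}$ implies $d_{\mathcal M}(u,v)\le\alpha$, where $T\ge1$ is an integer. Let $0<\gamma<1$ and $d'=2d+3\ln(T/\gamma)$.*

*For $m$ as in Theorem 4.1, there is an $(\epsilon,\delta)$-differentially private mechanism whose error, whenever $f:D^*\to\mathcal M$ is $(r,m)$-accurate on $x$, is at most*
$$\alpha+O\Big(T+T^2\,\frac{d'\ln(1/\delta)}{\epsilon^2m^2}\Big)\big(r+\Lambda2^{-\epsilon m}\big)$$
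*with probability at least $1-\gamma-e^{-\Omega(\epsilon m)}$.*

*Proof.* The construction of $P$ in Section 4, and the bound on the distance from its support to $f(x)$, use only the triangle inequality. It therefore suffices to give a stable aggregator whose output is near the support of $P$.

Let $w=16T\theta^2d'R/\rho$ and $y_0=o$. In round $t=0,\dots,T-1$, put $a=2^{-t}$ and
$$h(z)=\min\{d_{\mathcal M}(p,z):p\in\mathcal M,\ |p-y_t|\le a\}.$$
Let $B_z(u)$ be the metric ball around $z$ of radius $h(z)+u$, and let $\Pi_z(u)$ be the Euclidean projection of $y_t$ onto it. Define
$$p(z)=\frac1w\int_0^w\Pi_z(u)\,du,\qquad\mu_{t+1}=\mathbb E_P\,p(z).$$
Add Gaussian noise of variance $a^2/(4d')$ to each coordinate of $\mu_{t+1}$, and project onto $\mathcal M$ to obtain $y_{t+1}$.

For stability, let $d_{\mathcal M}(z,z')\le R$, so that $|h(z)-h(z')|\le R$. By convexity, the midpoint of $\Pi_z(u)$ and $\Pi_{z'}(u)$ lies in both $B_z(u+2R)$ and $B_{z'}(u+2R)$. Let $\psi(u)\in[0,a^2]$ be the average of $|\Pi_z(u)-y_t|^2$ and $|\Pi_{z'}(u)-y_t|^2$. The parallelogram law gives
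$$|\Pi_z(u)-\Pi_{z'}(u)|^2\le4\big(\psi(u)-\psi(u+2R)\big).$$
The integral of the right side over $[0,w]$ is at most $8Ra^2$. By Jensen's inequality, $|p(z)-p(z')|^2\le8Ra^2/w$. Each round thus contributes at most $\rho/T$ to the sum in Fact A.1, and the aggregator is stable.

For accuracy, fix $z_0$ in the support of $P$ and set $\mu_0=z_0$. By Fact A.5, with probability at least $1-\gamma$ we have $|y_t-\mu_t|\le2^{-t}$ for all $t\le T$. On this event, in round $t$, every support point satisfies $h(z)\le d_{\mathcal M}(\mu_t,z_0)+R$. All the points being averaged then lie within $d_{\mathcal M}(\mu_t,z_0)+2R+w$ of $z_0$, and by convexity so does $\mu_{t+1}$. Hence $d_{\mathcal M}(y_T,z_0)\le\alpha+T(2R+w)$. □

## A Results Used Without Proof

**Fact A.1 (Gaussian composition [7]).** Suppose an algorithm adaptively releases vectors $\mu_t+N(0,\sigma_t^2I)$. Suppose that on two given inputs, for every fixed history, the values of $\mu_t$ differ by at most $a_t$ in Euclidean norm. If $\sum_ta_t^2/(2\sigma_t^2)\le\rho$, then the two outputs are $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-close for every $\delta'\in(0,1)$.

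**Fact A.2 (Regular M-position [19, Chapter 7]).** For each $0<\alpha<2$ there is a constant $c(\alpha)$ such that every symmetric convex body in $\mathbb R^d$ has an invertible linear image $K$ with $\max\{N(K,tB),N(K^\circ,tB)\}\le\exp(c(\alpha)d/t^\alpha)$ for all $t\ge1$. We use $\alpha=1$.

**Fact A.3 (Gaussian suprema [6, 19]).** Let $G\sim N(0,I)$. For every compact $A\subset\mathbb R^d$, we have $\mathbb E\max_{\xi\in A}\langle\xi,G\rangle=O\big(\int_0^\infty\sqrt{\ln N(A,tB)}\,dt\big)$. For every norm $w$, we have $\mathbb E\,w(G)^8=O\big((\mathbb E\,w(G))^8\big)$.

**Fact A.4 (Random disjoint samples [9, Theorem 19]).** Let $n\ge mb$, and let a family contain a fraction $\alpha$ of the $b$-element subsets of $[n]$. Choose $m$ disjoint $b$-element subsets uniformly at random, and let $X$ of them belong to the family. Then $\Pr[|X-\alpha m|\ge um]\le2e^{-u^2m/8}$ for all $u>0$.

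**Fact A.5 (Tail bounds [6]).** Let $Q>0$. A sum of independent mean-zero variables, each bounded in magnitude by $V$ and with total variance at most $a$, exceeds $\sqrt{2aQ}+VQ$ with probability at most $e^{-Q}$. For $G\sim N(0,I_d)$, we have $\Pr[|G|^2>2d+3Q]\le e^{-Q}$.
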